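# On the Oracles that Turn Bounded Mind Changes into Conservative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain showed that an indexed family may be learnable from texts with two mind changes and yet have no conservative learner. We ask which oracles close this gap. We show that a single low oracle does so for all classes learnable with a bounded number of mind changes. For indexed families and indexed hypothesis spaces we characterize the oracles exactly. They are the same for every bound $n\ge 2$, and having PA degree is neither necessary nor sufficient.

*Key words:* Inductive Inference, Conservativeness, Mind Changes, Oracles, Low Sets.

## 1 Introduction

Suppose the words of an unknown language are shown to a learner one by one, and after each word the learner may guess a grammar. In Gold's model [Gol67], the learner succeeds if its guesses settle on a correct grammar. One may restrain such a learner by bounding the number of its mind changes. One may also require it to be conservative [Ang80], so that it gives up a guess only after seeing a word which the guess does not cover. Section 2 gives the definitions.

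For indexed families, that is, uniformly decidable classes, Lange and Zeugmann [LZ93] proved that learnability with one mind change implies conservative learnability. Jain [Jai09] proved that this fails for two mind changes. Kinber and Stephan [KS95] compared related constraints on general classes.

The obstacle in Jain's example is computational. With the halting problem $K$ as an oracle, every learnable indexed family has a conservative learner, since $K$ computes Angluin's tell-tale sets. See [LZ05] for conservative learners with oracle $K$, and [GJS13] for a link between conservative partial learning and learning relative to $K$. We ask whether the full strength of $K$ is needed when the number of mind changes is bounded. We know of no earlier upper bound below $K$.

Our main result is that one low oracle makes every class learnable with boundedly many mind changes conservatively learnable (Theorem 7). The class need not be an indexed family, and the conjectures are ordinary grammars with no access to the oracle. The oracle can be chosen not to compute any given nonrecursive set. So no nonrecursive set can be coded into the task of learning such a class conservatively.

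For indexed families and indexed hypothesis spaces, we determine exactly which oracles work (Theorem 5). They are those which can list, for each $i$, sets from a uniformly decidable family that all miss $\min(W_i)$, at least one of them cofinite. A single family with two mind changes is as hard as all the others together. Thus the requirement on the oracle appears at two mind changes and does not grow afterwards.

These oracles form a class of measure zero, contain no incomplete r.e. set, and omit some PA degrees (Theorem 8). On the other hand, every PA degree suffices for Jain's own family (Theorem 9(a)), so that family is not a hardest one. Finally, $K$ does become necessary if the hypothesis space must be class preserving (Theorem 9(b)), or if the bound need only be announced at the first mind change (Proposition 10).

## 2 Preliminaries

We follow [Rog67] for recursion theory and [Jai09] for learning theory. $N$ is the set of natural numbers, $\langle\cdot,\cdot\rangle$ is a recursive pairing function, and $\subset$ is proper inclusion. For $d\in N\cup\{\infty\}$, let $[s,d)=\{x\in N: s\le x<d\}$.

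Let $\varphi_i$ be the $i$-th partial recursive function, $W_i$ its domain, and $\Phi_i$ the $i$-th Turing functional. Let $K=\{e:\varphi_e(e)\downarrow\}$. The finite parts of $W_i$ and $K$ enumerated in $t$ steps are $W_{i,t}$ and $K_t$. Put $\mu(i)=\min(W_i)$, undefined if $W_i=\emptyset$.

A set $A$ is *low* iff $A'\le_T K$. A total function $f$ is *DNR* iff $f(x)\ne\varphi_x(x)$ whenever $\varphi_x(x)\downarrow$. A set has *PA degree* iff it computes a $\{0,1\}$-valued DNR function. A $\Pi^0_1$ *class* is an effectively closed class of subsets of $N$. By compactness, emptiness of a $\Pi^0_1$ class is an r.e. property of its index. A set of PA degree computes a member of every nonempty $\Pi^0_1$ class (see [Nie09]).

A *text* for a language $L\subseteq N$ is an infinite sequence $T$ of numbers and pause symbols $\#$ whose set of numbers, $\mathrm{content}(T)$, equals $L$. Its first $n$ terms form $T[n]$. We use the same notation for finite sequences $\sigma$, and write $|\sigma|$ for length and $\diamond$ for concatenation. We say that $\sigma$ is *over* $F$ iff $\mathrm{content}(\sigma)\subseteq F$.

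A *hypothesis space* is a uniformly r.e. sequence $\mathcal H=H_0,H_1,\ldots$. It is *indexed* iff the relation $x\in H_j$ is recursive. It is *class preserving* for $\mathcal L$ iff every $H_j$ belongs to $\mathcal L$. An *indexed family* is the class of members of an indexed sequence. A *learner* is a partial map from finite sequences to $N\cup\{?\}$. Learners are recursive unless an oracle is mentioned. Hypothesis spaces are never relativized.

**Definition 1** [Gol67] A learner $\mathbf M$ *identifies* $\mathcal L$ using $\mathcal H$ iff, for each text $T$ for each $L\in\mathcal L$, all the values $\mathbf M(T[m])$ are defined and they converge to some $j$ with $H_j=L$. It does so *with at most $n$ mind changes* iff, for each such $T$, at most $n$ numbers $m$ satisfy $?\ne\mathbf M(T[m])\ne\mathbf M(T[m+1])$.

"Boundedly many" means at most $n$, for some $n$ depending only on the class and the learner.

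**Definition 2** [Ang80] $\mathbf M$ identifies $\mathcal L$ *conservatively* iff it identifies $\mathcal L$ and the following holds on every text $T$ for a member of $\mathcal L$. If $m<n$, $\mathbf M(T[m])=j\ne ?$ and $\mathrm{content}(T[n])\subseteq H_j$, then $\mathbf M(T[n])=j$.

Such a learner could never abandon a proper superset of the target. Hence:

$(*)$ If $\mathbf M$ conservatively identifies $\mathcal L$, $L\in\mathcal L$ and $\sigma$ is over $L$, then $\mathbf M(\sigma)$ is not an index for a proper superset of $L$.

For a given learner $\mathbf M$, the *level* of $\tau$ is the number of $m<|\tau|$ with $\mathbf M(\tau[m])\ne\mathbf M(\tau[m+1])$. Let $\ell(F)$ be the supremum of the levels of the sequences over $F$. If $\mathbf M$ identifies $L$ with at most $n$ mind changes, then $\ell(L)\le 2n+1$. After a sequence of maximal level, no data from $L$ can change the output. Hence:

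$(**)$ If $\mathbf M$ identifies $L$, and $\tau$ is a sequence over $L$ of level at least $\ell(L)$, then $\mathbf M(\tau)$ is an index for $L$.

The next definition isolates the property of oracles that we need.

**Definition 3** A set $A$ *screens* a partial function $p$ iff there are an indexed sequence $R_0,R_1,\ldots$ and an $A$-r.e. set $S\subseteq N\times N$ such that, for every $i$,

(a) if $(i,j)\in S$ and $p(i)\downarrow$, then $p(i)\notin R_j$;

(b) for some $j$ with $(i,j)\in S$, the set $R_j$ is cofinite.

If $A$ computes an upper bound for $p$, then $A$ screens $p$. In general, however, $A$ need not know which of the listed sets is cofinite.

Fix witnesses as in Definition 3 and a finite set $J\subseteq N$. A *window for $J$* is a tuple $w=(s,(j_i)_{i\in J})$ with $s\in N$ and $(i,j_i)\in S$ for all $i\in J$. Its *ends* are $s$ and $d$, where $d$ is the least $x\ge s$ outside $\bigcap_{i\in J}R_{j_i}$, and $d=\infty$ if there is no such $x$. The following are immediate.

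(W1) The windows for $J$ form an $A$-r.e. set, uniformly in $J$. The relation $x<d$ is decidable from $x$ and the tuple without an oracle, even if the tuple is not a window.

(W2) For every window for $J$, no value $p(i)$ with $i\in J$ lies in $[s,d)$.

(W3) Some window for $J$ has $d=\infty$.

As in [Jai09], let $X_i=\{\langle i,x\rangle:x\in N\}$ and $T_i(x)=\langle i,x\rangle$. Put $X_i^c=\{\langle i,x\rangle:x\le c\}$ and $X_i^\infty=X_i$. Thus $\mathrm{content}(T_i[c+1])=X_i^c$.

## 3 Results

All our conservative learners come from the following lemma. It adapts the standard construction of a conservative learner from tell-tale sets (compare [LZ92]).

**Lemma 4** *Let $\mathcal L$ be a class, $\mathcal H$ a hypothesis space, and $C$ an $A$-r.e. set of numbers, called candidates. Suppose a finite set $D_a$ and an index $h_a$ can be computed from each candidate $a$. Suppose also that there is a recursive relation "$\rho$ refutes $a$" such that*

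(a) *if $a\in C$ and $\rho$ refutes $a$, then $\mathrm{content}(\rho)\not\subseteq H_{h_a}$;*

(b) *if $a\in C$, $L\in\mathcal L$ and $D_a\subseteq L\ne H_{h_a}$, then every text for $L$ has an initial segment which refutes $a$;*

(c) *for every $L\in\mathcal L$ there is an $a\in C$ with $D_a\subseteq L=H_{h_a}$.*

*Then an $A$-recursive learner conservatively identifies $\mathcal L$ using $\mathcal H$. If $\mathcal H$ is indexed, (a) and (b) may be replaced by*

(b′) *there are no $a\in C$ and $L\in\mathcal L$ with $D_a\subseteq L\subset H_{h_a}$.*

PROOF. Call $a$ *available* at $\sigma$ iff $a$ enters $C$ within $|\sigma|$ steps, $D_a\subseteq\mathrm{content}(\sigma)$, and no initial segment of $\sigma$ refutes $a$. The learner holds at most one candidate $a$ and outputs $h_a$. It outputs ? while it holds none. If it holds none, or if its candidate has been refuted, it switches to the least available candidate, provided there is one. By (a), the learner is conservative.

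Consider a text for $L\in\mathcal L$, and let $a^*$ be as in (c). From some point on, $a^*$ is always available, so every later switch is to a candidate $a\le a^*$. By (b), a held candidate with a wrong hypothesis is eventually refuted and replaced, and it never returns. By (a), a held candidate with a correct hypothesis is kept. So the learner converges to an index for $L$.

If $\mathcal H$ is indexed, let $\rho$ refute $a$ iff $\mathrm{content}(\rho)\not\subseteq H_{h_a}$. Then (a) holds, and (b′) implies (b). ■

We first give the characterization.

**Theorem 5** *There is an indexed family $\mathcal L^*$, identifiable with at most two mind changes using a class preserving indexed hypothesis space, such that the following are equivalent for every set $A$.*

(a) *$A$ screens $\mu$.*

(b) *Every indexed family which is identifiable with boundedly many mind changes using an indexed hypothesis space is conservatively identified by an $A$-recursive learner using some indexed hypothesis space.*

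(c) *$\mathcal L^*$ is conservatively identified by an $A$-recursive learner using some indexed hypothesis space.*

PROOF. If $W_i\ne\emptyset$, let $b_i$ be the first element enumerated into $W_i$. Call $(i,c)$ *admissible* iff $c\in W_i$ and $c\le b_i$. For admissible $(i,c)$, define
$$Y_{i,c}=\begin{cases}X_{2i}^c&\text{if }c=\mu(i),\\ X_{2i}^c\cup\{\langle 2i+1,\langle c,t\rangle\rangle\}&\text{if $t$ is least such that $W_{i,t}$ has an element below $c$.}\end{cases}$$
The extra element in the second case is the *marker* of $Y_{i,c}$. Let
$$\mathcal L^*=\{X_{2i}:i\in N\}\cup\{Y_{i,c}:(i,c)\text{ is admissible}\}.$$
The admissible pairs form an r.e. set, and membership in $Y_{i,c}$ is decidable uniformly in the pair. So $\mathcal L^*$ has an indexed listing in which indices for $X_{2i}$ and $Y_{i,c}$ can be found effectively.

The learner for $\mathcal L^*$ outputs ? until the first datum reveals $i$. It then enumerates $W_i$ while reading the text, and obeys two rules.

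1. Once it has verified that the data contain the marker of some $Y_{i,c}$, it conjectures $Y_{i,c}$. Once it has verified that they contain some $\langle 2i,x\rangle$ with $x>b_i$, it conjectures $X_{2i}$. The first conjecture made under this rule is final.
2. Before rule 1 applies, it conjectures $X_{2i}$ until the content of the input equals $X_{2i}^c$ for a pair $(i,c)$ known to be admissible. It then conjectures $Y_{i,c}$ and keeps this conjecture unless rule 1 applies.

This learner makes at most two mind changes on any text. Rule 1 identifies the languages with markers, and $X_{2i}$ when $W_i\neq\emptyset$. If $W_i=\emptyset$, the conjecture $X_{2i}$ is never changed. On a text for $X_{2i}^{\mu(i)}$, rule 1 never applies, and rule 2 eventually selects some $c\in W_i$ with $c\le\mu(i)$. This $c$ is $\mu(i)$. So the learner identifies $\mathcal L^*$, and (b) implies (c).

*(c) implies (a).* Let $\mathbf M$ and $\mathcal H$ witness (c). Define
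$$R_{\langle i,s,h\rangle}=\{x\ge s:X_{2i}^{x+1}\subseteq H_h\},\qquad S=\{(i,\langle i,s,h\rangle):\mathbf M(T_{2i}[s+1])=h\}.$$
The sequence $R$ is indexed and $S$ is $A$-r.e. Suppose $(i,\langle i,s,h\rangle)\in S$ and $\mu(i)\in R_{\langle i,s,h\rangle}$. Then $T_{2i}[s+1]$ is over $X_{2i}^{\mu(i)}\in\mathcal L^*$, and $X_{2i}^{\mu(i)}\subset H_h$. This contradicts $(*)$. Moreover, for large $s$ the output $h=\mathbf M(T_{2i}[s+1])$ is an index for $X_{2i}$, and then $R_{\langle i,s,h\rangle}=[s,\infty)$.

*(a) implies (b).* Let $L_0,L_1,\ldots$ be an indexed listing of $\mathcal L$. Let $\mathbf M$ identify $\mathcal L$ with at most $n$ mind changes using an indexed space $\mathcal H$. Put $E_{i,x}=L_i\cap[0,x)$ for $x\in N\cup\{\infty\}$. For $k\le 2n+1$, define
$$\begin{aligned}P_{i,k}&=\{x:\text{some sequence over }E_{i,x+1}\text{ has level}\ge k\},\\ Q_{i,k}&=\{x\in L_i:\text{some }\tau\text{ over }E_{i,x}\text{ has level}\ge k,\ \mathbf M(\tau)\ne ?\text{ and }x\notin H_{\mathbf M(\tau)}\}.\end{aligned}$$
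These sets are uniformly r.e. Compute from $i$ a finite set $J_i$ containing a $W$-index for each of them.

The candidates are the pairs $(i,w)$ where $w$ is a window for $J_i$. If $w$ has ends $s$ and $d$, the candidate has finite set $E_{i,s}$ and hypothesis $E_{i,d}$. By (W1), the sets $E_{i,d}$, taken over all $i$ and all tuples, form an indexed hypothesis space. Condition (c) of Lemma 4 follows from (W3).

To verify (b′), suppose that $L\in\mathcal L$ and $E_{i,s}\subseteq L\subset E_{i,d}$. Then $s<d$. Let $k=\ell(E_{i,d})$, so that $k\le 2n+1$.

If $\ell(E_{i,s})<k$, then $P_{i,k}$ has an element below $d$ and none below $s$. Thus $\min(P_{i,k})\in[s,d)$, contrary to (W2).

Otherwise $\ell(E_{i,s})=\ell(L)=k$. Let $x=\min(L_i-L)$. Then $x\in[s,d)$ and $E_{i,s}\subseteq E_{i,x}\subseteq L$. There is a sequence over $E_{i,x}$ of level at least $k$, and by $(**)$ the learner outputs an index for $L$ on every such sequence. It follows that $x\in Q_{i,k}$. It also follows that no $y<x$ lies in $Q_{i,k}$, because every element of $L_i$ below $x$ belongs to $L$. Thus $\min(Q_{i,k})=x\in[s,d)$, again contrary to (W2). ■

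In particular, if (b) is restricted to families with at most $n$ mind changes, the same oracles satisfy it for every $n\ge2$.

We next show that screening can be done by very weak oracles. The use of $\Pi^0_1$ classes to decide r.e. questions follows the pattern of [JS72] and [DJ09]. Merging several small members of such classes into one larger member is an idea also used in [GMN21]. The additional difficulty here is that a single listed index commits the oracle to an entire cofinite set. We handle it with the recursion theorem.

**Theorem 6** *Let $p$ be a total $K$-recursive function and $B$ a nonrecursive set. Then there is a low set $A$ which screens $p$, does not have PA degree, and does not compute $B$.*

PROOF. Let $I(s,e)=\{x\ge s:e\notin K_x\}$. These sets form an indexed sequence. The set $I(s,e)$ is finite if $e\in K$, and equals $[s,\infty)$ otherwise.

Call a triple $(i,s,e)$ *closed* iff $e\in K$. Say that it *avoids* $Z\subseteq N$ iff $\langle i,x\rangle\notin Z$ for all $x\in I(s,e)$. Let $Z_p=\{\langle i,p(i)\rangle:i\in N\}$. We build an infinite sequence $f$ of triples avoiding $Z_p$ which, for each $i$, includes some $(i,s,e)$ with $e\notin K$. The graph $A$ of $f$ then screens $p$.

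Call $Z$ *$k$-thin* iff $\mathrm{card}(Z\cap X_i)\le k$ for all $i$. For finite sequences of triples, write $\alpha\sqsubseteq_Z\beta$ iff $\beta$ consists of $\alpha$ followed by zero or more closed triples avoiding $Z$. For an r.e. set $U$ of such sequences, let
$$\mathcal Q(\alpha,U,k)=\{Z: Z\text{ is $k$-thin and no }\beta\in U\text{ satisfies }\alpha\sqsubseteq_Z\beta\}.$$
The closed triples can be enumerated together with explicit lists of their finite sets $I(s,e)$. So this is a $\Pi^0_1$ class, uniformly in $\alpha$, $k$ and an index for $U$. Since $\sqsubseteq_Z$ is transitive,
$$Z\in\mathcal Q(\alpha,U,k)\ \text{ and }\ \alpha\sqsubseteq_Z\beta\quad\text{imply}\quad Z\in\mathcal Q(\beta,U,k).\tag{1}$$

A *condition* is a pair $(\alpha,F)$ such that

- $\alpha$ is a finite sequence of triples avoiding $Z_p$, and
- $F$ is a finite set of pairs $(U,k)$, with $U$ given by an index, each satisfying $\mathcal Q(\alpha,U,k)\ne\emptyset$.

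The oracle $K$ decides whether a pair is a condition. Starting with both components empty, we build a $K$-recursive sequence of conditions in which both components grow. We let $f$ be the union of the first components.

Every $U$ that we use is closed under extension. If $(\alpha,F)$ is a condition and $(U,k)\in F$, then $\alpha\notin U$. Hence, once $(U,k)$ is put into $F$, no initial segment of $f$ lies in $U$.

Given a condition $(\alpha,F)$, let $k_F=1+\sum_{(U,k)\in F}k$. Call an r.e. set $V$ *large* iff $\mathcal Q(\alpha,V,k_F)=\emptyset$. For a fixed condition, this is an r.e. property of an index for $V$. If $V$ is not large, we can *block* $V$ by adding $(V,k_F)$ to $F$.

If $V$ is large, we can *meet* $V$, that is, find an extension $\beta\in V$ of $\alpha$ such that $(\beta,F)$ is a condition. To see this, choose a member of $\mathcal Q(\alpha,U,k)$ for each $(U,k)\in F$, and let $Z$ be the union of these sets and $Z_p$. Then $Z$ is $k_F$-thin, so $\alpha\sqsubseteq_Z\beta$ for some $\beta\in V$. The new triples avoid $Z_p$ and each chosen set. By (1), $(\beta,F)$ is a condition. The oracle $K$ finds such a $\beta$ by search.

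Stage $i$ has three steps. In each, $(\alpha,F)$ denotes the current condition.

*Step 1: listing a cofinite set for $i$.* Using $K$, find $s>p(i)$ such that, for every $(U,k)\in F$, the class $\mathcal Q(\alpha,U,k)$ has a member $Z_{U,k}$ containing no $\langle i,x\rangle$ with $x\ge s$. Such an $s$ exists because thin sets meet $X_i$ in finite sets. By the recursion theorem, find effectively an $e$ such that
$$e\in K\iff\mathcal Q(\alpha\diamond(i,s,e),U,k)=\emptyset\ \text{ for some }(U,k)\in F.\tag{2}$$
Suppose $e\in K$. Then $(i,s,e)$ is closed and avoids each $Z_{U,k}$. By (1), none of the classes in (2) is empty, a contradiction. So $e\notin K$, and (2) now shows that all those classes are nonempty. As $s>p(i)$, the pair $(\alpha\diamond(i,s,e),F)$ is a condition. Move to it.

*Step 2: deciding the jump.* Let $V=\{\beta:\Phi_i^\beta(i)\downarrow\}$. Meet $V$ if it is large, and block it otherwise. This determines whether $\Phi_i^f(i)\downarrow$.

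*Step 3: diagonalizing.* Let $\theta$ be a partial $K$-recursive $\{0,1\}$-valued function with no total recursive $\{0,1\}$-valued extension. Put $V_{x,b}=\{\beta:\Phi_i^\beta(x)\downarrow=b\}$. There is an $x$ such that either

- neither $V_{x,0}$ nor $V_{x,1}$ is large, or
- $\theta(x)\downarrow$ and $V_{x,1-\theta(x)}$ is large.

Otherwise, mapping $x$ to the first $b\in\{0,1\}$ for which $V_{x,b}$ is found to be large would give a total recursive extension of $\theta$. Use $K$ to find such an $x$. In the first case block both sets simultaneously. In the second case meet $V_{x,1-\theta(x)}$. Either way, $\Phi_i^f$ is not a total $\{0,1\}$-valued extension of $\theta$.

Carry out this step for the function $\theta(x)=1-\varphi_x(x)$, defined when $\varphi_x(x)\in\{0,1\}$. If $B\le_T K$, repeat it for the characteristic function of $B$.

Step 1 ensures that $A$ screens $p$. The construction is $K$-recursive, so Step 2 makes $A$ low. By Step 3, $A$ does not have PA degree, and does not compute $B$ if $B\le_TK$. If $B\not\le_TK$, then $B\not\le_TA$ because $A\le_TK$. ■

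We can now prove the main result.

**Theorem 7** *For every nonrecursive set $B$ there is a low set $A$, not of PA degree and not computing $B$, such that*

(a) *every class of r.e. languages which is identifiable with boundedly many mind changes is conservatively identified by an $A$-recursive learner using $W_0,W_1,\ldots$;*

(b) *if the class is an indexed family and the given learner uses an indexed hypothesis space, then the conservative learner can also be chosen to use an indexed hypothesis space.*

PROOF. Indices in any hypothesis space translate effectively into $W$-indices. Delay each learning machine so that it becomes total, and for each $r$ form a copy whose output is frozen after $r$ changes. This gives an effective list of pairs $(\mathbf M,r)$ in which $\mathbf M$ is total and all sequences have level at most $r$. Every class in (a) is identified, using $W_0,W_1,\ldots$, by some learner on the list.

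Fix such a pair and a sequence $\sigma$ with $\mathbf M(\sigma)\ne ?$. Write $G_x=W_{\mathbf M(\sigma),x}$ and $G_\infty=W_{\mathbf M(\sigma)}$. Say that a finite set $F$ *unsettles $\sigma$ by stage $t$* iff $\mathbf M(\sigma\diamond\tau)\ne\mathbf M(\sigma)$ for some $\tau$ over $F$ with $|\tau|\le t$. This relation is decidable, and is monotone in $F$ and $t$. Let $z$ be the least $x$ such that $G_{x+1}$ unsettles $\sigma$ by stage $x+1$, with $z=\infty$ if there is none.

For $k\le r$, define numbers $c_k$ and $q_k$ as follows. If $z=\infty$ or $\ell(G_z)<k$, both are $0$. Otherwise:

- let $m_k\le z$ be least such that $\ell(G_{m_k})\ge k$, and put $c_k=\max(m_k-1,0)$;
- let $\tau_k$ be the first sequence over $G_{m_k}$ of level at least $k$;
- let $q_k$ be the least $x<z$ with $G_{x+1}\not\subseteq W_{\mathbf M(\tau_k)}$, and let $q_k=0$ if $\mathbf M(\tau_k)=?$ or there is no such $x$.

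The oracle $K$ computes these numbers uniformly in $\mathbf M,r,\sigma,k$. So there is a total $K$-recursive function $p$ with the following properties. First, $p(2i)=\mu(i)$ whenever $\mu(i)\downarrow$. Second, from $\mathbf M,r,\sigma$ one can compute a finite set $J_{\mathbf M,r,\sigma}$ of odd numbers on which $p$ takes all the values $c_k,q_k$ with $k\le r$. Let $A$ be given by Theorem 6 for $p$ and $B$. Then $A$ screens $\mu$, so (b) follows from Theorem 5.

For (a), let $(\mathbf M,r)$ be on the list and let $\mathbf M$ identify $\mathcal L$. The candidates are the pairs $(\sigma,w)$ where $\mathbf M(\sigma)\ne ?$ and $w$ is a window for $J_{\mathbf M,r,\sigma}$. If $w$ has ends $s$ and $d$, put
$$v=\max(s,\min(d,z)).$$
The relation $x<v$ is decidable uniformly in the candidate. The candidate has finite set $D=\mathrm{content}(\sigma)\cup G_s$ and hypothesis $G_v$, for which a $W$-index can be computed. Let $\rho$ refute it iff

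(i) $v\le|\rho|$ and $\mathrm{content}(\rho)\not\subseteq G_v$, or

(ii) $s\le|\rho|<v$ and $\mathrm{content}(\rho)$ unsettles $\sigma$ by stage $|\rho|$.

This relation is recursive. We check the three conditions of Lemma 4.

*Condition (a).* Only case (ii) needs an argument. There $v>s$, so $v\le z$. If $\mathrm{content}(\rho)\subseteq G_v$, then $\mathrm{content}(\rho)\subseteq G_{x+1}$ for some $x$ with $|\rho|\le x<v$. Then $G_{x+1}$ unsettles $\sigma$ by stage $x+1$, so $z\le x<v$, a contradiction.

*Condition (b).* Let $L\in\mathcal L$ and $D\subseteq L\ne G_v$. Note that if $\mathbf M(\sigma)$ is not an index for $L$, then some finite subset of $L$ unsettles $\sigma$ by some stage. This is because $\sigma$ extends to a text for $L$. So if $v=\infty$, every sufficiently long initial segment of a text for $L$ satisfies (ii).

If $v<\infty$, then by (i) it is enough to show that $L\not\subseteq G_v$. Suppose instead that $G_s\subseteq L\subset G_v$. Then $s<v\le\min(d,z)$. Also $L\subset G_\infty$, so the preceding observation gives $z<\infty$. Let $k=\ell(G_v)$. Then $m_k$ is defined and $m_k\le v$.

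If $m_k>s$, then $c_k\in[s,v)$. If $m_k\le s$, then $\tau_k$ is over $L$ and has level at least $k\ge\ell(L)$. In this case $(**)$ gives $W_{\mathbf M(\tau_k)}=L$, and so $q_k\in[s,v)$. Since $v\le d$, both cases contradict (W2).

*Condition (c).* Given $L\in\mathcal L$, take $\sigma$ over $L$ of level $\ell(L)$. Then $G_\infty=L$ and $z=\infty$. By (W3), take a window with $d=\infty$. The resulting candidate has $D\subseteq L=G_v$. ■

The next theorem gives lower bounds. They hold whatever hypothesis space the conservative learner uses.

**Theorem 8** *Let $\mathcal O$ be the class of all $A$ such that an $A$-recursive learner conservatively identifies $\mathcal L^*$ using some hypothesis space. Then*

(a) *every member of $\mathcal O$ computes a DNR function, and every r.e. member of $\mathcal O$ computes $K$;*

(b) *$\mathcal O$ has Lebesgue measure zero;*

(c) *some low set of PA degree is not in $\mathcal O$.*

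PROOF. We may assume that the hypothesis space is $W_0,W_1,\ldots$. For an oracle machine $\mathbf M$, let $\mathcal U_{i,x}$ be the class of all $Z$ such that, for some $s\le x$, the value $\mathbf M^Z(T_{2i}[s+1])$ is an index $h$ with $X_{2i}^{x+1}\subseteq W_h$. These classes are uniformly effectively open.

Call $Z$ *good for* $\mathbf M$ iff, for every $i$, the set $\{x:Z\in\mathcal U_{i,x}\}$ is cofinite and does not contain $\mu(i)$. The argument for "(c) implies (a)" in Theorem 5 shows that every member of $\mathcal O$ is good for some machine.

(a) Let $A$ be good for $\mathbf M$. Given $y$, compute $i$ such that $W_i=\{\varphi_y(y)\}$ if $\varphi_y(y)\downarrow$, and $W_i=\emptyset$ otherwise. Using $A$, search for an $x$ with $A\in\mathcal U_{i,x}$ and output it. This defines a DNR function. The second assertion follows from Arslanov's completeness criterion, which says that an r.e. set computing a DNR function computes $K$ (see [Nie09]).

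(b) We use the standard majority vote argument. Suppose the sets good for some $\mathbf M$ have positive measure. By the Lebesgue density theorem, they have relative measure greater than $3/4$ in some basic open set. For each $i$, the class $\mathcal U_{i,x}$ then has relative measure greater than $1/2$ there for some $x$, and such an $x=x(i)$ can be found effectively. By the recursion theorem, choose $i$ with $W_i=\{x(i)\}$. Then $\mathcal U_{i,x(i)}$ contains no good set. This is impossible, since $3/4+1/2>1$.

(c) Given a nonempty $\Pi^0_1$ class $\mathcal P$ and a machine $\mathbf M$, we show how $K$ finds a nonempty $\Pi^0_1$ subclass of $\mathcal P$ with no member good for $\mathbf M$.

By the recursion theorem, find $i$ such that $W_i$ is enumerated as follows. Search for a number $z$ and finite stage approximations $\mathcal C_x\subseteq\mathcal U_{i,x}$, for $x\le z$, which together cover $\mathcal P$. The $\mathcal C_x$ are clopen, so covering is an r.e. property. If the search succeeds, enumerate each $x\le z$ such that $\mathcal P\cap\mathcal C_y=\emptyset$ for all $y$ with $x<y\le z$.

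The oracle $K$ decides whether the search succeeds. If it fails, then $\mathcal P-\bigcup_x\mathcal U_{i,x}$ is nonempty by compactness, and is the required subclass. If it succeeds, then $\mu(i)$ is the greatest $y\le z$ with $\mathcal P\cap\mathcal C_y\ne\emptyset$. In this case $\mathcal P\cap\mathcal C_{\mu(i)}$ is the required subclass.

Now start from the class of $\{0,1\}$-valued DNR functions. At stage $e$, apply this step to the $e$-th machine. Then, as in the low basis theorem [JS72], pass to the subclass on which $\Phi_e^Z(e)$ diverges if that subclass is nonempty. The construction is $K$-recursive. By compactness some set lies in all the classes. It is low, has PA degree, and is good for no machine. ■

We now return to Jain's example. For a partial recursive function $\psi$, let
$$\mathcal L_\psi=\{X_i:i\in N\}\cup\{X_i^{\psi(i)}:\psi(i)\downarrow\}.$$
The family in [Jai09, Theorem 6] has this form. The learner given there identifies any $\mathcal L_\psi$ with at most two mind changes, using a class preserving indexed hypothesis space. Part (a) below, together with Theorem 8(c), shows that all these families are strictly easier than $\mathcal L^*$.

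**Theorem 9** (a) *If $A$ has PA degree, then every $\mathcal L_\psi$ is conservatively identified by an $A$-recursive learner using an indexed hypothesis space.*

(b) *Let $\psi(i)=\varphi_i(i)$. If an $A$-recursive learner conservatively identifies $\mathcal L_\psi$ using a class preserving hypothesis space, then $K\le_TA$.*

PROOF. (a) Consider the pairs of sets $(Z,E)$ which satisfy the following for all $i,c,e,t$.

1. $Z\cap X_i$ has at most one element, and $\langle i,\psi(i)\rangle\in Z$ if $\psi(i)\downarrow$.
2. If $\langle i,c\rangle\in Z$ and $\langle i,e\rangle\in E$, then $e\in K_c$.
3. If $e\in K_t$ and $Z$ contains no $\langle i,x\rangle$ with $x<t$, then $\langle i,e\rangle\in E$.

They form a $\Pi^0_1$ class. It is nonempty: take $Z$ to be the graph of $\psi$ and $E=\{\langle i,e\rangle:e\in K_{\psi(i)}\}$, reading $K_{\psi(i)}$ as $K$ when $\psi(i)$ is undefined. So $A$ computes such a pair.

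For each $i$, list $[c+1,\infty)$ if $\langle i,c\rangle\in Z$, and list $\{x:e\notin K_x\}$ whenever $\langle i,e\rangle\in E$. By clauses 1 and 2, no listed set contains $\psi(i)$. If a cofinite set is listed for every $i$, then $A$ screens $\psi$.

Otherwise, fix an $i$ for which no cofinite set is listed. Then $Z\cap X_i=\emptyset$ and $\{e:\langle i,e\rangle\in E\}\subseteq K$. Clause 3 makes this inclusion an equality, so $K\le_TA$. Thus $A$ computes an upper bound for $\psi$, and again $A$ screens $\psi$.

Apply Lemma 4 to the candidates $(i,w)$, where $w$ is a window for $\{i\}$, with finite set $X_i^s$ and hypothesis $X_i^d$. Condition (b′) follows from (W2). Condition (c) holds for $X_i$ by (W3). It holds for $X_i^{\psi(i)}$ because a window with $s=\psi(i)$ has $d=s$.

(b) Let $\mathbf M$ and $\mathcal H$ be the learner and the hypothesis space. Given $x$, use the recursion theorem to find effectively an index $i$ for the following computation. Wait for $x$ to enter $K$, and let $t$ be least with $x\in K_t$. Then wait until each $H_h$ with $h\le t$ has enumerated either an element outside $X_i$ or all of $X_i^{t+1}$. Finally, output $t$.

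If $x\in K$, the second wait ends. For otherwise $\psi(i)$ is undefined, so every member of $\mathcal L_\psi$ either equals $X_i$ or has an element outside $X_i$. As $\mathcal H$ is class preserving, this would end the wait.

Using $A$, find $s$ such that $h=\mathbf M(T_i[s+1])$ is an index with $H_h\cap X_i\ne\emptyset$. Since $H_h\in\mathcal L_\psi$, we have $H_h\subseteq X_i$. Suppose $x$ enters $K$ at a stage $t\ge\max(s,h)$. Then $X_i^t\in\mathcal L_\psi$, the sequence $T_i[s+1]$ is over $X_i^t$, and $X_i^{t+1}\subseteq H_h$. This contradicts $(*)$. Hence $x\in K$ iff $x\in K_{\max(s,h)}$. ■

Theorem 7 also fails at the first infinite mind change bound. A learner has *mind change bound $\omega$* [FS93] iff, at its first mind change, it announces a finite bound on the number of further ones. The usual coding of the halting problem into a learning task is enough here.

**Proposition 10** *There is an indexed family, identifiable with mind change bound $\omega$, such that every oracle relative to which it is conservatively identifiable computes $K$.*

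PROOF. Let $\mathcal L=\{X_i:i\in N\}\cup\{X_i^c:i\in K-K_c\}$. On nonempty data from $X_i$, a learner conjectures $X_i$ until it sees $i$ enter $K$, say at stage $t$. From then on it conjectures the least member of $\mathcal L$ containing the data. At its first mind change it can announce the bound $t$.

Suppose an $A$-recursive $\mathbf M$ conservatively identifies $\mathcal L$ using $\mathcal H$. Given $i$, use $A$ to find $s$ such that $\mathbf M(T_i[s+1])$ is an index for a superset of $X_i^{s+1}$. By $(*)$, $X_i^s\notin\mathcal L$. Hence $i\in K$ iff $i\in K_s$. ■

We leave two questions open. The first is whether every member of the class $\mathcal O$ of Theorem 8 screens $\mu$. The second is whether Theorem 7 remains true if the conservative learners must themselves make boundedly many mind changes.
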